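# Sharp Estimates and Boundedness Criteria for Turnpike Functions: Deterministic Markov Decision Processes and Transversal Irregular Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a discounted Markov decision process (MDP) with $m$ states and $q$ state-action pairs, the turnpike integer $N(\alpha)$ is the iteration from which value iteration with discount factor $\alpha$ produces only optimal policies. For deterministic MDPs we construct an explicit piecewise rational function $\Gamma$ such that $N(\alpha)$ differs from $\ln\Gamma(\alpha)/\ln(1/\alpha)$ by at most $2m^2+m$ whenever the optimal policy is unique. In this case $\Gamma(\alpha)$ is computed with $O(m^2q)$ operations, and the order $m^2$ of the error is best possible. Without uniqueness, the error is still bounded by a function of $m$. This determines the growth of $N$ for deterministic MDPs near every discount factor and near $1$. For deterministic MDPs with rational data, deciding whether $N$ is bounded is coNP-complete. It takes polynomial time on a side of a given point on which the optimal policy is unique. For arbitrary transition probabilities, we prove that the necessary conditions for boundedness given by Feinberg and He are also sufficient at transversal irregular points. For almost every reward function, all irregular points in $(0,1)$ are transversal.

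**Keywords:** Markov decision process, value iteration, turnpike function, irregular point, computational complexity

## 1 Introduction

The subject of this paper is the number of iterations that the value iteration algorithm (VIA) needs to solve a given discounted MDP with finite state and action sets. Shapiro [13] proved that, from some iteration $N(\alpha)$ on, the VIA produces only policies that are optimal for the infinite-horizon problem. The function $N(\cdot)$ is called the turnpike function. For a fixed discount factor, $N(\alpha)$ is polynomial in the bit size of the data [15]. It is not bounded in terms of the numbers of states and actions, even for deterministic MDPs [4].

The standard contraction argument gives
$$N(\alpha)\le 1+\frac{\ln\max\{1,\operatorname{sp}(s-V_\alpha)/g_{\min}\}}{\ln(1/\alpha)}.\tag{1.1}$$
Here $s$ is the terminal reward, $V_\alpha$ is the value function, $\operatorname{sp}$ is the span seminorm, and $g_{\min}$ is the smallest loss caused by one nonoptimal action. This bound can be arbitrarily far from the truth. It tends to infinity at an irregular point $\alpha\in(0,1)$, that is, a point where the set of optimal policies changes, unless $s-V_\alpha$ is constant. The turnpike function may stay bounded there.

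Lewis and Paul [7] showed that $N$ is bounded on closed intervals free of irregular points and that it can be unbounded near such points. They also found necessary conditions for boundedness. Feinberg and He [2] reformulated these as Conditions $\mathrm A_\pm$, showed by an example that they are not sufficient, and gave stronger sufficient conditions. Their subsequent paper [3] studies how value functions depend on the discount factor. These results do not say exactly when $N$ is bounded, or how fast it grows when it is not. This is so even for deterministic MDPs, the class that contains all the examples in [2].

We answer both questions for deterministic MDPs. For arbitrary MDPs we answer them at transversal points, where the loss of every nonoptimal action is at least proportional to the distance from the point.

Section 2 introduces the notation. Section 3 contains the main result, Theorem 3.3. For a deterministic MDP with a unique optimal policy at $\alpha\in(0,1)$, it states that
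$$\left|N(\alpha)-\frac{\ln\Gamma(\alpha)}{\ln(1/\alpha)}\right|\le 2m^2+m,\tag{1.2}$$
where $\Gamma(\alpha)$ is an explicit expression in the value function, the values of short cycles, and the first $m^2$ value iterations. Thus (1.2) gives the number of iterations for each individual instance, with an error that depends neither on the rewards nor on $\alpha$. If there are several optimal policies, the error is bounded by a larger function of $m$.

Section 4 derives the possible growth laws for deterministic MDPs. On each side of $\alpha\in(0,1)$, the function $N(\beta)$ is an integer multiple of $\log_\alpha|\beta-\alpha|$ plus a bounded term. Near $1$ it is bounded, or of order $(1-\beta)^{-1}$, or of order $(1-\beta)^{-1}\ln\frac1{1-\beta}$. Section 5 shows how to compute $\Gamma$ and $N$ when the optimal policy is unique. It also proves that boundedness is coNP-complete for deterministic MDPs with rational data.

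Section 6 deals with arbitrary transition probabilities. Theorem 6.2 shows that, near a transversal point, $N$ is determined up to constants by a single run of the VIA at that point. As a consequence, Conditions $\mathrm A_\pm$ are necessary and sufficient there. This includes the sufficiency theorem of [2]. Section 7 gives examples showing that the results are sharp, and Section 8 concludes.

The methods of Section 3 have predecessors in the undiscounted theory. There, long optimal walks can be chosen to repeat one cycle [10, 11]. Deleting closed subwalks whose lengths are divisible by the length of that cycle is a standard way to bound transients of max-plus matrices from above [5, 9]. Madani [8] showed that undiscounted value iteration finds an optimal cycle in $O(m^2)$ iterations, and Lemma 3.1 is a discounted relative of his result. With discounting, the contribution of a cycle depends on its position in the walk, so cycles cannot be compared by their mean rewards. Lemma 3.5 provides a substitute for this comparison. The hardness proof in Section 5 uses the encoding by primes of Stockmeyer and Meyer [14].

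## 2 Preliminary

An MDP has a set $\mathbb X$ of $m$ states, finite nonempty action sets $A(x)$, one-step rewards $r(x,a)$, transition probabilities $p(y|x,a)$, and terminal rewards $s(x)$. Let $q=\sum_x|A(x)|$. We write $p^af(x)=\sum_yp(y|x,a)f(y)$ and use the maximum norm $\|\cdot\|$. For $\alpha\in[0,1)$, the VIA computes $V_{0,\alpha}=s$ and
$$V_{n,\alpha}(x)=\max_{a\in A(x)}\{r(x,a)+\alpha p^aV_{n-1,\alpha}(x)\},\qquad n\ge1.\tag{2.1}$$
These functions converge to the infinite-horizon value function $V_\alpha$; see [12]. The **gap** of an action is
$$g_\alpha(x,a):=V_\alpha(x)-r(x,a)-\alpha p^aV_\alpha(x)\ge0.$$
An action is **tight** if its gap is zero. The set $D(\alpha)$ of optimal stationary policies consists of the decision rules that use only tight actions. The optimal policy is **unique** if $D(\alpha)$ is a singleton. Let $D_n(\alpha)$ be the set of decision rules that attain the maxima in (2.1).

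We call a horizon $n\ge1$ **bad** if, at some state, an action with a positive gap attains the maximum in (2.1). Equivalently, $D_n(\alpha)\not\subset D(\alpha)$. There are finitely many bad horizons. The **turnpike integer** $N(\alpha)$ is the largest bad horizon plus one, and $N(\alpha)=1$ if there are none.

In terms of the errors $E_{n,\alpha}:=V_{n,\alpha}-V_\alpha$, recursion (2.1) becomes
$$E_{n,\alpha}(x)=\max_{a\in A(x)}\{\alpha p^aE_{n-1,\alpha}(x)-g_\alpha(x,a)\},\tag{2.2}$$
with the same maximizing actions.

Each of $V_\beta(x)$ and $V_{n,\beta}(x)$ is a maximum of finitely many rational functions of $\beta$. Hence it is continuous on $[0,1)$ and piecewise rational with finitely many pieces. In particular, $D(\beta)$ is constant on a small open interval to the left, and on one to the right, of each point $\alpha$. We denote these values by $D(\alpha-)$ and $D(\alpha+)$. A point $\alpha\in(0,1)$ is **irregular** unless $D(\alpha-)=D(\alpha)=D(\alpha+)$.

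A property holds **on a side of** $\alpha\in[0,1]$ if it holds for all $\beta\in(0,1)$ on that side for which $\varepsilon:=|\beta-\alpha|$ is positive and sufficiently small.

We also use the following estimates from [2, Lemmas 4.1 and 4.2]. For each $b<1$ there is $R>0$ such that, for all $\alpha,\beta\in[0,b]$ and all $n$,
$$\|V_{n,\beta}\|\le R,\qquad\|E_{n,\beta}\|\le R\beta^n,\qquad \|V_{n,\beta}-V_{n,\alpha}\|\le R|\beta-\alpha|,\qquad\|V_\beta-V_\alpha\|\le R|\beta-\alpha|.\tag{2.3}$$

## 3 The Turnpike Integer of a Deterministic MDP

This section defines $\Gamma$ and proves Theorem 3.3. Throughout the section the MDP is **deterministic**, that is, all transition probabilities are $0$ or $1$. The discount factor $\alpha\in(0,1)$ is fixed and is omitted from the notation.

We view a state-action pair as an arc $e$ from a state $e^-$ to a state $e^+$, with reward $r(e)$ and gap $g(e)$. A walk is tight if all its arcs are tight. Closed walks have positive length, while other walks may be empty.

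The **value** $v(\omega)$ of a walk $\omega$ is the discounted sum of its rewards, including the discounted terminal reward if $\omega$ is finite. A walk of length $n$ from $x$ is **optimal** if its value is $V_n(x)$. We write such a walk as $e_ne_{n-1}\cdots e_1$ and call $j$ the **index** of $e_j$. Tails of optimal walks are optimal, so $e_j$ attains the maximum in (2.1) for horizon $j$.

Let $W_n:=\alpha^{-n}(V_n-V)$. By (2.2),
$$W_n(x)=\max_{e:\,e^-=x}\{W_{n-1}(e^+)-\alpha^{-n}g(e)\}=\max_{e_n\cdots e_1}\Big\{W_0(z)-\sum_{j=1}^n\alpha^{-j}g(e_j)\Big\}.\tag{3.1}$$
The last maximum is over the walks of length $n$ from $x$, with $z$ denoting the final state. It is attained exactly by the optimal walks.

A state is **cyclic** if it lies on a tight closed walk. It then lies on one of length at most $m$. The following lemma implies that, at cyclic states, the VIA selects only tight actions from iteration $m^2$ on, for all rewards and discount factors.

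**Lemma 3.1.** *Let $y$ lie on a tight closed walk of length $\ell$, and let $n\ge m\ell$. Then $W_n(y)=W_{n-\ell}(y)$, and every optimal walk of length $n$ from $y$ starts with a tight arc.*

*Proof.* Going once around the tight closed walk shows that $W_{k+\ell}(y)\ge W_k(y)$ for all $k\ge0$.

Take an optimal walk of length $n$ from $y$. Two of the states it visits at times $0,\ell,\dots,m\ell$ coincide. So it contains a closed subwalk of length $j\ell$ for some $j\ge1$. Deleting this subwalk preserves the final state and does not increase the index of any remaining arc. By (3.1),
$$W_n(y)\le W_{n-j\ell}(y)\le W_{n-\ell}(y)\le W_n(y).$$
The first arc is either deleted or receives a smaller index. If its gap were positive, the first inequality would be strict, which is impossible. ∎

For a cyclic state $y$, let $(u_n(y))_{n\in\mathbb Z}$ be the periodic sequence that equals $W_n(y)$ for $n\ge m^2$. If $\ell\le m$ is the length of a tight closed walk through $y$, then $u_n(y)=W_k(y)$, where $k\equiv n\pmod\ell$ and $m^2-\ell\le k<m^2$. For $x\in\mathbb X$ and $n\in\mathbb Z$, define
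$$U_n(x):=\max\{u_{n-j}(y):\ 0\le j<m,\ y\text{ is cyclic, and a tight walk of length }j\text{ leads from }x\text{ to }y\}.\tag{3.2}$$
The set is nonempty because a tight arc leaves every state. The sequence $U_n(x)$ has period $m!$ in $n$. Let $\sigma(x)$ be its least period, and let $\sigma:=\max_x\sigma(x)$.

Suppose that $\ell\le m$ and that there is a closed walk of length $\ell$ at $y$. We set
$$c_\ell(y):=\max_Cv(C^\infty),\qquad G_\ell(y):=V(y)-c_\ell(y),$$
where the maximum is over such walks $C$, and $C^\infty$ is $C$ repeated forever. The difference $V(y)-v(C^\infty)$ is the discounted sum of the gaps along $C^\infty$. Hence $G_\ell(y)\ge0$, with equality iff one of these closed walks is tight.

**Definition 3.2.** The **terms** with parameter $n\in\mathbb Z$ are the numbers
$$\frac{U_{n-1}(e^+)-U_n(e^-)}{g(e)},\qquad\text{where } g(e)>0,\tag{3.3}$$
$$\alpha^{-k}+\frac{W_k(y)-U_n(y)}{G_\ell(y)},\qquad\text{where } G_\ell(y)>0,\ \ 0\le k<m^2,\ \ k\equiv n\pmod\ell.\tag{3.4}$$
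They depend only on $n$ modulo $m!$. Let $\Gamma=\Gamma(\alpha)$ be the maximum of $1$ and all the terms, and let
$$\nu=\nu(\alpha):=\frac{\ln\Gamma(\alpha)}{\ln(1/\alpha)}.$$

The two kinds of terms describe two ways in which a distant terminal reward can justify a nonoptimal action. In (3.3), one such action leads to a tight walk with a better ending. In (3.4), the decision maker waits for the end of the horizon on a nonoptimal cycle. The following theorem shows that nothing else matters, up to an error that depends only on $m$.

**Theorem 3.3.** *Consider a deterministic MDP and $\alpha\in(0,1)$.*

*(a) The turnpike integer satisfies*
$$\nu(\alpha)-(m^2+m+m\sigma)\le N(\alpha)\le\nu(\alpha)+2m^2+m.$$
*The number $\sigma$ does not exceed the largest order of a permutation of $m$ elements.*

*(b) If the optimal policy at $\alpha$ is unique, then $\sigma\le m$, and therefore $|N(\alpha)-\nu(\alpha)|\le2m^2+m$.*

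By Landau's theorem [6], the largest order in (a) is $e^{(1+o(1))\sqrt{m\ln m}}$. The proof of Theorem 3.3 uses two lemmas. The first compares $W_n$ with $U_n$.

**Lemma 3.4.**

*(a) $W_n\ge U_n$ for $n\ge m^2+m$.*

*(b) $W_n=U_n$ for $n\ge n_*:=\max\{N,m^2\}+m$.*

*(c) If a tight walk of any length $j$ leads from $x$ to $y$, then $U_n(x)\ge U_{n-j}(y)$ for all $n$. If $y$ is cyclic, then $U_n(y)=u_n(y)$ for all $n$.*

*(d) The bounds on $\sigma$ stated in Theorem 3.3 hold.*

*Proof.* (a) For each pair $(j,y)$ in (3.2), formula (3.1) gives $W_n(x)\ge W_{n-j}(y)=u_{n-j}(y)$.

(b) None of the horizons $n,\dots,n-m+1$ is bad. So an optimal walk of length $n$ from $x$ begins with $m$ tight arcs. Some state $y$, first visited at a time $j<m$, is repeated along these arcs and is therefore cyclic. Thus $W_n(x)=W_{n-j}(y)=u_{n-j}(y)\le U_n(x)$, and (a) gives equality.

(c) For large $n$, both statements follow from (b) and (3.1). They extend to all $n$ by periodicity.

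(d) Let $y$ be cyclic. By Lemma 3.1, the length of every tight closed walk through $y$ is a period of $u_n(y)$. So is the greatest common divisor of these lengths. This divisor is the period of the strongly connected component of $y$ in the graph of tight arcs, and it is at most the size of that component.

Hence $\sigma(x)$ divides the least common multiple of positive integers whose sum is at most $m$. Such a multiple is the order of a permutation of $m$ elements. If the optimal policy is unique, then exactly one tight cycle can be reached from $x$ by tight arcs. Its length is a period of $U_n(x)$, so $\sigma(x)\le m$. ∎

The second lemma describes optimal walks. Its proof ranks a cycle by the value of the infinite walk that follows the given walk up to this cycle and then repeats the cycle forever.

**Lemma 3.5.** *For every state $x$ and every $n\ge m$, there is an optimal walk of length $n$ from $x$ of the form $PC^iS$. Here $i\ge0$, $C$ is a closed walk of length $\ell\le m$ at the final state of $P$, and $P$ and $S$ have lengths less than $m\ell$.*

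*Proof.* Let $Y$ be a closed walk of length $h$ at the state where a walk $\omega_1$ ends and a finite or infinite walk $\omega_2$ begins. Summing the geometric series gives
$$v(\omega_1Y\omega_2)=(1-\alpha^h)\,v(\omega_1Y^\infty)+\alpha^h\,v(\omega_1\omega_2).\tag{3.5}$$

**Step 1.** *Every closed walk $Y$ has an initial segment $Y'$ such that $v(Y'C^\infty)\ge v(Y^\infty)$ for some closed walk $C$ of length at most $m$.*

Number the positions on $Y$ modulo its length. Let $w_t$ be the value of the tail of $Y^\infty$ that starts at position $t$. For each state $z$ on $Y$, choose a position $t(z)$ of $z$ at which $w_t$ is smallest, and call this value $\underline w(z)$. Select the arc $e$ of $Y$ that enters position $t(z)$. Then
$$\underline w(e^-)\le w_{t(z)-1}=r(e)+\alpha\underline w(e^+).$$
One selected arc enters each state on $Y$, so the selected arcs contain a simple cycle $C$. Let $C$ start at $z$. Iterating the last inequality around $C$ gives $w_{t(z)}=\underline w(z)\le v(C^\infty)$. The segment $Y'$ that ends at position $t(z)$ has the required property.

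**Step 2.** Consider all quadruples $(P,C,i,S)$ such that $i\ge0$, $C$ is a closed walk of length at most $m$ at the end of $P$, and $PC^iS$ is an optimal walk of length $n$ from $x$. This set is finite, and it is nonempty because $n\ge m$. Choose a quadruple with the largest $\Lambda:=v(PC^\infty)$ and, subject to this, with the largest $i$. Let $\ell$ be the length of $C$.

We claim that
$$v(\omega_1Y^\infty)\le\Lambda\quad\text{whenever } PC^iS=\omega_1Y\omega_2\text{ and }Y\text{ is closed}.\tag{3.6}$$
Indeed, Step 1 gives a factorization $Y=Y'Y''$ and a closed walk $C'$ of length at most $m$ with $v(\omega_1Y^\infty)\le v(\omega_1Y'(C')^\infty)$. The quadruple $(\omega_1Y',C',0,Y''\omega_2)$ belongs to our set, so the right-hand side is at most $\Lambda$.

**Step 3.** Suppose that $S$ has length at least $m\ell$. As in Lemma 3.1, $S=S_1YS_2$, where $Y$ is closed and has length $h=j\ell$. Both $PC^{i+j}S_1S_2$ and $PC^iS$ are obtained from $PC^iS_1S_2$ by inserting a closed walk of length $h$. By (3.5) and (3.6),
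$$v(PC^{i+j}S_1S_2)-v(PC^iS)=(1-\alpha^h)\,[\Lambda-v(PC^iS_1Y^\infty)]\ge0.$$
The quadruple $(P,C,i+j,S_1S_2)$ contradicts the maximality of $i$.

Suppose that $P$ has length at least $m\ell$. Write $P=P_1YP_2$, where $Y$ is closed and has length $h=j\ell$, and let $\Lambda':=v(P_1P_2C^\infty)$. By (3.5),
$$\Lambda=(1-\alpha^h)v(P_1Y^\infty)+\alpha^h\Lambda'.$$
Thus (3.6) implies $\Lambda'\ge\Lambda\ge v(P_1Y^\infty)$. Applying (3.5) again,
$$v(P_1P_2C^{i+j}S)-v(PC^iS)=(1-\alpha^h)\,[\Lambda'-v(P_1Y^\infty)]\ge0.$$
The quadruple $(P_1P_2,C,i+j,S)$ contradicts the choice made in Step 2. ∎

*Proof of Theorem 3.3.* In view of Lemma 3.4(d), only the two inequalities in (a) need to be proved.

Let $n=k+i\ell$ with $i,k\ge0$. Going $i$ times around a best closed walk of length $\ell$ at $y$, and then continuing optimally, gives
$$V_n(y)\ge(1-\alpha^{i\ell})c_\ell(y)+\alpha^{i\ell}V_k(y).$$
Equivalently,
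$$W_n(y)+\alpha^{-n}G_\ell(y)\ge W_k(y)+\alpha^{-k}G_\ell(y).\tag{3.7}$$
Equality holds if some optimal walk of length $n$ from $y$ begins with $i$ repetitions of a closed walk of length $\ell$.

**The lower bound.** Let $n>n_*$. By Lemma 3.4(b), $U_n=W_n$ and $U_{n-1}=W_{n-1}$. So every term with parameter $n$ is at most $\alpha^{-n}$. For (3.3) this follows from (3.1), and for (3.4) it follows from (3.7).

Now take a term with an arbitrary parameter $n_0$. A term (3.4) does not change if $n_0$ is replaced by any $n\equiv n_0\pmod{\ell\sigma(y)}$. For a term (3.3), choose a pair $(j,y)$ that attains $U_{n_0-1}(e^+)$ in (3.2), and let $\ell\le m$ be a period of $u_n(y)$. If $n\equiv n_0\pmod{\ell\sigma(e^-)}$, then
$$U_{n-1}(e^+)\ge u_{n-1-j}(y)=U_{n_0-1}(e^+),\qquad U_n(e^-)=U_{n_0}(e^-).$$
So the term does not decrease when $n_0$ is replaced by $n$.

In both cases $n$ can be chosen in $(n_*,n_*+m\sigma]$. Therefore $\Gamma\le\alpha^{-(n_*+m\sigma)}$, and $\nu\le N+m^2+m+m\sigma$.

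**The upper bound.** Since $\nu\ge0$, we may assume that $n:=N-1\ge2m^2+m$. The horizon $n$ is bad. By Lemma 3.5 for horizon $n-1$, there is an optimal walk $e_nPC^iS$ of length $n$ with $g(e_n)>0$ and with $P$, $C$, $S$ as in that lemma. Let $y$ be the final state of $P$. Let $\ell$ and $k<m^2$ be the lengths of $C$ and $S$, and put $t:=k+i\ell$. Then
$$t\ge n-m^2\ge m^2+m.$$

If $G_\ell(y)>0$, then (3.7) is an equality for horizon $t$. By Lemma 3.4(a),
$$\alpha^{-t}=\alpha^{-k}+\frac{W_k(y)-W_t(y)}{G_\ell(y)}\le\alpha^{-k}+\frac{W_k(y)-U_t(y)}{G_\ell(y)}\le\Gamma.$$

If $G_\ell(y)=0$, then $y$ is cyclic. Let $e$ be the last arc of $e_nP$ with a positive gap, and let $j>t$ be its index. The part of the walk from $e^+$ to $y$ is tight. By Lemma 3.4(a,c) and (3.1),
$$U_j(e^-)\le W_j(e^-)=W_t(y)-\alpha^{-j}g(e)=U_t(y)-\alpha^{-j}g(e)\le U_{j-1}(e^+)-\alpha^{-j}g(e).$$
Hence $\alpha^{-t}<\alpha^{-j}\le\Gamma$.

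In both cases $\nu\ge t\ge N-1-m^2$, which implies the upper bound. ∎

## 4 Growth of the Turnpike Function of a Deterministic MDP

The error in Theorem 3.3 is bounded uniformly in the discount factor. The behavior of $N$ near any point can therefore be read from one rational function.

**Theorem 4.1.** *Consider a deterministic MDP, a point $\alpha\in[0,1]$, and a side of $\alpha$. On this side all the terms and $\Gamma$ are rational functions of the discount factor $\beta$, and*
$$\Gamma(\beta)=c\,\varepsilon^{-\kappa}(1+O(\varepsilon)),\qquad\varepsilon=|\beta-\alpha|,\tag{4.1}$$
*where $\kappa\ge0$ is an integer and $c>0$. Moreover, as $\beta\to\alpha$ from this side, the following hold.*

*(a) If $\alpha\in(0,1)$, then*
$$N(\beta)=\kappa\,\frac{\ln(1/\varepsilon)}{\ln(1/\alpha)}+O(1).$$
*So $N$ is bounded on this side iff no term tends to $+\infty$.*

*(b) If $\alpha=1$, then*
$$N(\beta)=\frac{\kappa\ln(1/\varepsilon)+\ln c}{\ln(1/\beta)}+O(1).$$
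*So $N$ is bounded near $1$ iff no term has a limit in $(1,+\infty]$.*

*(c) In all cases, $N$ is either constant on this side or tends to infinity. For $\alpha=0$ it is constant.*

*Proof.* The set of tight arcs is constant on the chosen side. So are the cyclic states, the pairs $(j,y)$ in (3.2), and the finite list of terms. The functions $V_\beta$, $V_{k,\beta}$, $c_\ell$, and then $U_n$, are maxima of finitely many rational functions. Two rational functions either coincide or are equal at finitely many points. Hence all these functions, the terms, and $\Gamma$ are rational for small $\varepsilon$. Since $\Gamma\ge1$, we obtain (4.1) with $\kappa\ge0$, and $c\ge1$ if $\kappa=0$.

Theorem 3.3(a) now gives
$$N(\beta)=\frac{\kappa\ln(1/\varepsilon)+\ln c+O(\varepsilon)}{\ln(1/\beta)}+O(1).$$
If $\alpha\in(0,1)$, then $\ln(1/\beta)=\ln(1/\alpha)+O(\varepsilon)$, which proves (a). If $\alpha=1$, then $\ln(1/\beta)\sim\varepsilon$, which proves (b). In that case $N$ is bounded iff $\kappa=0$ and $c=1$. If $\alpha=0$, then $\varepsilon=\beta$ and the right-hand side is bounded.

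Thus $N$ is bounded or tends to infinity. If it is bounded, then it is determined by $D(\beta)$ and finitely many of the sets $D_n(\beta)$. Each of these sets is constant on the chosen side, which proves (c). ∎

Since $[0,1]$ is compact, $\Gamma$ is piecewise rational on $(0,1)$ with finitely many pieces, some of which may be single points. Example 7.1 shows that all the unbounded growth laws in (a) and (b) occur.

## 5 Computing Turnpike Integers and Deciding Boundedness

This section deals with deterministic MDPs. The following algorithm evaluates $\Gamma$. Its Step 2 is the familiar description of optimal trajectories as paths followed by cycles [11].

**Algorithm 5.1** (computes $\Gamma(\alpha)$).

1. For $j\le m$, compute the largest discounted sum $F_j(x,y)$ of one-step rewards along a walk of length $j$ from $x$ to $y$, with $F_j(x,y)=-\infty$ if there is no such walk. Use $F_j(x,y)=\max_{e^-=x}\{r(e)+\alpha F_{j-1}(e^+,y)\}$.
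2. Compute $c_\ell(y)=F_\ell(y,y)/(1-\alpha^\ell)$ and $V(x)=\max_{j<m,\,y}\{F_j(x,y)+\alpha^j\max_\ell c_\ell(y)\}$. Compute $g(e)$ and $G_\ell(y)$.
3. Run the VIA to obtain $W_0,\dots,W_{m^2-1}$.
4. For each $x$ and $j\le m$, find the states reached from $x$ by tight walks of length $j$. This gives the cyclic states, the sequences $u_n(y)$, and the pairs in (3.2).
5. Output the maximum of $1$ and the terms (3.3), (3.4).

**Proposition 5.2.** *Let the MDP be deterministic, and let the optimal policy at $\alpha\in(0,1)$ be unique. Then $\Gamma(\alpha)$ can be computed with $O(m^2q)$ arithmetic operations and comparisons. The integer $N(\alpha)$ can be computed exactly with a number of such operations that is polynomial in $m$, $q$, and $\ln N(\alpha)$.*

*Proof.* Steps 1–4 take $O(m^2q)$ operations, since $q\ge m$. The length $\ell(x)\le m$ of the tight cycle reached from $x$ is a period of $U_n(x)$. So one period of each sequence $U_n(x)$ is tabulated with $O(m^3)$ operations in total.

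For each arc, at most $\ell(e^-)\ell(e^+)\le m^2$ terms (3.3) have to be examined. By (3.7), a term (3.4) does not decrease when $k$ is replaced by $k+\ell$, so only $m^2-\ell\le k<m^2$ is needed. The minimum of $U_n(y)$ over $n\equiv k\pmod\ell$ equals its minimum over $n\equiv k\pmod{\gcd(\ell,\ell(y))}$. All these minima are found in one pass through a period. Thus each pair $(y,\ell)$ costs $O(m)$ operations, and the first statement follows.

By Lemma 3.5, for $n\ge m$,
$$V_n(x)=\max\{F_j(x,y)+(\alpha^j-\alpha^{n-k})c_\ell(y)+\alpha^{n-k}V_k(y)\}.$$
The maximum is over $j,k<m^2$ and the pairs $(y,\ell)$ with finite $c_\ell(y)$ such that $n-j-k$ is a nonnegative multiple of $\ell$. Repeated squaring yields $\lfloor\nu\rfloor$ and the required powers of $\alpha$. Hence we can test whether a horizon $n$ is bad with a number of operations polynomial in $m$, $q$, and $\ln n$. By Theorem 3.3(b), only $O(m^2)$ horizons around $\nu$ have to be tested. ∎

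The following construction is used in the next proof and in Section 7.

**Construction 5.3.** Let $f(\beta)=f_0+f_1\beta+\dots+f_d\beta^d$. Let $O_0,O_1,\dots,O_J$, where $J\ge1$, be disjoint cycles of lengths $L_0,\dots,L_J$ with zero one-step rewards. There is one state $x$ with more than one action. For $j=1,\dots,J$, action $j$ leads from $x$ to $O_j$ with reward $0$. Action $0$ starts a path of $d+1$ arcs with rewards $-f_0,\dots,-f_d$, which ends on $O_0$. Terminal rewards off the cycles are $0$.

For $n>d$, let $\chi_j(n)$ be the terminal reward of the state reached in $n$ steps when action $j$ is taken at $x$. By choosing the terminal rewards, we can make $\chi_j$ any sequence with period $L_j$. Let $\chi:=\max_{j\ge1}\chi_j$.

For the infinite horizon, action $0$ earns $-f(\beta)$ and the other actions earn $0$. For a horizon $n>d$, action $0$ earns $-f(\beta)+\beta^n\chi_0(n)$, and the best of the others earns $\beta^n\chi(n)$. Therefore, if $f(\beta)>0$ and $n>d$, then
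$$n\text{ is bad}\iff\beta^n(\chi_0(n)-\chi(n))\ge f(\beta).\tag{5.1}$$

In the next theorem, a real algebraic number is given by an integer polynomial and an isolating interval. Running times are measured in bit operations.

**Theorem 5.4.** *Consider deterministic MDPs with rational one-step and terminal rewards.*

*(a) Let an algebraic $\alpha\in(0,1]$ be given, together with a side of $\alpha$ on which the optimal policy is unique. Then the exponent $\kappa$ in (4.1) can be computed, and boundedness of $N$ on this side can be decided, in polynomial time.*

*(b) Without the uniqueness assumption, deciding whether $N$ is bounded near a given algebraic $\alpha\in(0,1]$ is coNP-complete. This is true even for $\alpha=1/2$ and for $\alpha=1$.*

*(c) Deciding whether $N$ is bounded on $[0,1)$ is coNP-complete.*

*Proof.* Run Algorithm 5.1 with rational functions of $\beta$ in place of numbers, comparing two functions by their values on the chosen side of $\alpha$. The finite entries $F_j(x,y)$ and $V_{k,\beta}(x)$ are then polynomials of degree at most $m^2$ whose coefficients are input numbers. Every other quantity is obtained from these polynomials and powers of $\beta$ by a bounded number of field operations and by selecting maxima. So it has polynomial bit size.

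The order of a polynomial at $\alpha$, and its sign on a side of $\alpha$, are given by its first derivative that does not vanish at $\alpha$. Signs of integer polynomials at a real algebraic number can be computed in polynomial time. Real roots of an integer polynomial have isolating intervals of polynomial size. For both facts see [1, Chapter 10]. Hence Steps 1–4, and the evaluation of the terms with any one parameter $n$, take polynomial time. Under the assumption of (a), Step 5 is carried out as in Proposition 5.2, and Theorem 4.1 proves (a).

*Membership in coNP.* By Theorem 4.1, unboundedness near $\alpha$ is certified by a side and a parameter $0\le n<m!$ for which some term has one of the limits excluded in that theorem. We have just seen that such a certificate is checked in polynomial time.

If $N$ is unbounded on $[0,1)$, then by compactness and Theorem 4.1(c) it is unbounded near some $\alpha\in(0,1]$. If $\alpha<1$, then some denominator $g(e)$ or $G_\ell(y)$ tends to zero at $\alpha$, because the numerators in (3.3) and (3.4) stay bounded. So $\alpha$ is a root of a nonzero polynomial of polynomial size, and it can be included in the certificate.

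*Hardness.* Take a 3-CNF formula with $J$ clauses, and assign the $i$-th prime to its $i$-th variable. An integer $n$ encodes the assignment in which a variable is true iff its prime divides $n$. Every assignment is encoded by infinitely many $n$.

Apply Construction 5.3 with $f(\beta)=\beta-\frac12$, $L_0=1$, and $\chi_0\equiv1$. For $j\ge1$, let $L_j$ be the product of the primes of the variables in clause $j$. Put $\chi_j(n)=1$ if the assignment encoded by $n$ violates clause $j$, and $\chi_j(n)=0$ otherwise. This MDP has polynomial size, and $\chi(n)=0$ iff $n$ encodes a satisfying assignment.

Suppose that the formula is unsatisfiable, so that $\chi\equiv1$. For every $n\ge2$, action $0$ and the best other action then differ by $-f(\beta)$, exactly as for the infinite horizon. Hence $N\le2$ on $[0,1)$.

Suppose that the formula is satisfiable, so that $\chi(n)=0$ for arbitrarily large $n$. By (5.1), such an $n$ is bad at $\beta>\frac12$ whenever $\beta^n\ge\beta-\frac12$. This holds for all $\beta$ close enough to $\frac12$ or to $1$. So $N$ is unbounded near both points. ∎

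## 6 Boundedness Near Transversal Points of General MDPs

In this section the transition probabilities are arbitrary. We fix $\alpha\in(0,1)$ and a side of $\alpha$, indicated by the sign $\pm$, and we write $\beta=\alpha\pm\varepsilon$. Let $A_0(x)$ be the set of actions that are tight at $\alpha$. Let $A_\pm(x)$ be the set of actions that are tight on the chosen side. By continuity, $A_\pm(x)\subset A_0(x)$.

The following condition is necessary for boundedness of $N$ on the chosen side [2, Theorem 5.3].

**Condition $\mathrm A_\pm$.** $D_n(\alpha)\cap D(\alpha\pm)\ne\emptyset$ for all sufficiently large $n$.

**Definition 6.1.** The point $\alpha$ is **transversal** on the chosen side if there is $\gamma>0$ such that $g_\beta(x,a)\ge\gamma\varepsilon$ for all $x$, all $a\notin A_\pm(x)$, and all small $\varepsilon>0$.

We measure the failure of Condition $\mathrm A_\pm$ at horizon $n$ by
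$$d_n:=\max_x\Big[V_{n,\alpha}(x)-\max_{a\in A_\pm(x)}\{r(x,a)+\alpha p^aV_{n-1,\alpha}(x)\}\Big]=\max_x\Big[E_{n,\alpha}(x)-\max_{a\in A_\pm(x)}\alpha p^aE_{n-1,\alpha}(x)\Big].$$
Thus Condition $\mathrm A_\pm$ says that $d_n=0$ for all large $n$. Fix $b\in(\alpha,1)$, and let $R$ be as in (2.3). Then $0\le d_n\le2R\alpha^n$. For $t>0$, let $M(t)$ be the largest $n$ with $d_n>t$, and let $M(t)=0$ if there is no such $n$.

The following theorem shows that $N$ behaves like $M$ near a transversal point.

**Theorem 6.2.** *Let $\alpha\in(0,1)$ be transversal on the chosen side. Then there are positive constants $c$ and $K$ such that, for all small $\varepsilon>0$,*
$$M(3R\varepsilon)<N(\alpha\pm\varepsilon)\le M(c\varepsilon)+K.$$

*Proof.* If $n$ is not bad at $\beta$, then
$$V_{n,\beta}(x)=\max_{a\in A_\pm(x)}\{r(x,a)+\beta p^aV_{n-1,\beta}(x)\}\quad\text{for all }x.$$
By (2.3), this implies $d_n\le3R\varepsilon$, which proves the first inequality.

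For the second inequality, we rescale the errors at $\alpha$ to obtain an approximate solution of recursion (2.2) at $\beta$.

**Step 1.** Choose $g_0>0$ such that $g_\beta(x,a)\ge g_0$ for all $a\notin A_0(x)$ and all small $\varepsilon$. Choose positive integers $K_0$ and $K_1$ with $2Rb^{K_0}\le g_0/2$ and $2Rb^{K_1}<\gamma/4$. Put
$$c:=\frac{\gamma(1-b)}8,\qquad n_0:=\max\{M(c\varepsilon),K_0\},\qquad Z_n:=(\beta/\alpha)^{n-n_0}E_{n,\alpha}\quad(n\ge n_0).$$
We assume that $\varepsilon$ is so small that $\beta\le b$ and $\gamma\varepsilon\le g_0/2$. Then $\|Z_n\|\le Rb^n$.

We claim that, for all small $\varepsilon$,
$$(\beta/\alpha)^{n-n_0}d_n\le2c\varepsilon\qquad\text{for all }n>n_0.\tag{6.1}$$
For $\beta<\alpha$ this follows from $d_n\le c\varepsilon$. For $\beta>\alpha$, write $\beta/\alpha=\alpha^{-\theta}$, where $0<\theta<1$ and $\theta=O(\varepsilon)$. The two bounds on $d_n$ give $d_n\le(c\varepsilon)^{1-\theta}(2R\alpha^n)^\theta$. Hence
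$$(\beta/\alpha)^nd_n\le c\varepsilon\left(\frac{2R}{c\varepsilon}\right)^\theta.$$
The last factor does not depend on $n$ and tends to $1$ as $\varepsilon\to0$. This proves (6.1).

**Step 2.** Let $n>n_0$. If $a\in A_0(x)$, then (2.2) at $\alpha$ gives $\beta p^aZ_{n-1}(x)\le Z_n(x)$. Together with (6.1), this yields
$$Z_n(x)-2c\varepsilon\le\max_{a\in A_\pm(x)}\beta p^aZ_{n-1}(x)\le Z_n(x).\tag{6.2}$$
We also have
$$\beta p^aZ_{n-1}(x)-g_\beta(x,a)\le Z_n(x)-\gamma\varepsilon\qquad\text{for all }a\notin A_\pm(x).\tag{6.3}$$
For $a\in A_0(x)$, this follows from transversality. For $a\notin A_0(x)$, it follows from $g_\beta(x,a)\ge g_0$ and $\beta p^aZ_{n-1}(x)-Z_n(x)\le2Rb^n\le g_0/2$.

**Step 3.** Let $\Delta_n:=\|E_{n,\beta}-Z_n\|$. By (2.3), $\Delta_{n_0}\le2R\varepsilon$. By (6.2) and (6.3), the right-hand side of (2.2) at $\beta$, applied to $Z_{n-1}$, differs from $Z_n$ by at most $2c\varepsilon$. Thus $\Delta_n\le b\Delta_{n-1}+2c\varepsilon$, and
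$$\Delta_n\le2R\varepsilon b^{n-n_0}+\frac{\gamma\varepsilon}4<\frac{\gamma\varepsilon}2\qquad\text{for }n\ge n_0+K_1.$$
If $n>n_0+K_1$ and $a\notin A_\pm(x)$, then (6.3) gives
$$\beta p^aE_{n-1,\beta}(x)-g_\beta(x,a)\le Z_n(x)-\gamma\varepsilon+\Delta_{n-1}<Z_n(x)-\Delta_n\le E_{n,\beta}(x).$$
So $n$ is not bad at $\beta$, and the theorem holds with $K=K_0+K_1+1$. ∎

**Corollary 6.3.** *Let $\alpha\in(0,1)$ be transversal on the chosen side. Then $N$ is bounded on this side iff Condition $\mathrm A_\pm$ holds. Otherwise $N(\alpha\pm\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. Moreover, with $\lambda:=\limsup_nd_n^{1/n}\in[0,\alpha]$,*
$$\limsup_{\varepsilon\downarrow0}\frac{N(\alpha\pm\varepsilon)}{\ln(1/\varepsilon)}=\frac1{\ln(1/\lambda)},$$
*where the right-hand side is $0$ if $\lambda=0$.*

*Proof.* The function $M(t)$ is bounded if Condition $\mathrm A_\pm$ holds, and it tends to infinity as $t\downarrow0$ otherwise.

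If $\lambda<\mu<1$, then $d_n\le\mu^n$ for large $n$, so $M(t)\le\ln(1/t)/\ln(1/\mu)+O(1)$. If $0<\mu<\lambda$, then $M(\mu^n)\ge n$ for infinitely many $n$. Hence $\limsup_{t\downarrow0}M(t)/\ln(1/t)=1/\ln(1/\lambda)$, and Theorem 6.2 applies. ∎

The next proposition shows that transversality is the typical case.

**Proposition 6.4.** *Fix the transition probabilities. For Lebesgue-almost every $r\in\mathbb R^q$, every $\alpha\in(0,1)$ is transversal on both sides.*

*Proof.* Let $v_\beta^\phi$ be the infinite-horizon value of a stationary policy $\phi$, and let $a\ne\phi(x)$. The rational function
$$h(\beta):=v^\phi_\beta(x)-\beta p^av_\beta^\phi(x)$$
does not involve $r(x,a)$, and it has finitely many critical values on $(0,1)$. By Fubini's theorem, for almost every $r$ all the functions $h(\beta)-r(x,a)$ have only simple zeros in $(0,1)$.

Take $\phi\in D(\alpha\pm)$ and $a\notin A_\pm(x)$. On the chosen side, $g_\beta(x,a)=h(\beta)-r(x,a)>0$. This function is positive at $\alpha$ or has a simple zero there, which gives transversality. ∎

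**Remark 6.5.** The sufficiency theorem [2, Theorem 5.2] has two assumptions. The first is that $D_n(\alpha)=D(\alpha)$ for all large $n$, which implies Conditions $\mathrm A_-$ and $\mathrm A_+$.

The second, Condition $\mathrm B_\pm$, concerns two policies that start with $\phi\in D(\alpha\pm)$ and $\psi\in D(\alpha)\setminus D(\alpha\pm)$ and then follow a common policy built from $D(\alpha)$. It requires that, at some state, the derivative at $\alpha$ of the difference of their values has a strict sign, uniformly in the common policy. Take $\phi$ as the common policy, and let $\psi$ differ from $\phi$ in one action. On the chosen side, the difference is then the gap of this action at its state, and it is zero at the other states. So Condition $\mathrm B_\pm$ implies transversality, and Corollary 6.3 contains that theorem.

Transversality cannot be dropped from Corollary 6.3. In [2, Example 7.7] the gap has a triple zero, Conditions $\mathrm A_\pm$ hold, and $N$ is unbounded on both sides.

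## 7 Examples

All three examples are based on Construction 5.3.

**Example 7.1. Every unbounded growth law in Theorem 4.1 occurs.** Let $J=1$, $L_0=L_1=1$, $\chi_0\equiv1$, and $\chi_1\equiv0$. If $0<f(\beta)\le\beta^{d+1}$, then (5.1) gives
$$N(\beta)=1+\left\lfloor\frac{\ln f(\beta)}{\ln\beta}\right\rfloor.$$
The choice $f(\beta)=(\beta-\alpha)^\kappa$ produces any exponent $\kappa\ge1$ on the right of $\alpha\in(0,1)$, and $f(\beta)=(\alpha-\beta)^\kappa$ produces it on the left. The choice $f(\beta)=(1-\beta)^\kappa/c$ produces the law in Theorem 4.1(b) for any $\kappa\ge1$ and $c>0$, and also for $\kappa=0$ and $c>1$.

**Example 7.2. The order $m^2$ in Theorem 3.3(b) is best possible, and without uniqueness no polynomial error is possible.** Let $f(\beta)=\beta-\frac12$, and let $L_0,\dots,L_J$ be pairwise coprime with product $L\ge2$. Let $\chi_0(n)=1$ if $L_0$ divides $n$, and $\chi_0(n)=0$ otherwise. For $j\ge1$, let $\chi_j(n)=0$ if $L_j$ divides $n$, and $\chi_j(n)=1$ otherwise.

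By (5.1), a horizon $n\ge2$ is bad at $\beta>\frac12$ iff $L$ divides $n$ and $\beta^n\ge\beta-\frac12$. So, on the right of $\frac12$, we have $N(\beta)\equiv1\pmod L$ and $N(\beta)\to\infty$. Thus $N$ has infinitely many jumps of size at least $L$. Every function $\tilde\nu$ with finitely many discontinuities therefore satisfies
$$\sup_{1/2<\beta<1}|N(\beta)-\tilde\nu(\beta)|\ge L/2.$$
This applies to $\ln\tilde\Gamma(\beta)/\ln(1/\beta)$ for every positive piecewise rational $\tilde\Gamma$ with finitely many pieces.

For $J=1$, $L_0=\ell+1$, and $L_1=\ell$, the optimal policy is unique on $(\frac12,1)$. Here $m=2\ell+3$ and $L/2=(m-1)(m-3)/8$. If $L_0,\dots,L_J$ are the first $J+1$ primes, then $L$ grows faster than every power of $m=2+\sum_jL_j$.

**Example 7.3. Theorems 3.3 and 4.1 do not extend to general MDPs.** Take Example 7.1 with $f(\beta)=\beta-\frac12$. Let the state of $O_0$ stay in place with probability $\frac12$ and move to $O_1$ otherwise. A horizon $n\ge2$ is now bad at $\beta=\frac12+\varepsilon$ iff $\beta^n2^{2-n}\ge\varepsilon$. Hence
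$$N(\beta)=\frac12\cdot\frac{\ln(1/\varepsilon)}{\ln2}+O(1).$$
The exponent $\frac12$ is not an integer, so no rational function $\Gamma$ describes $N$ with a bounded error. Corollary 6.3 applies to this example with $\lambda=\frac14$.

## 8 Conclusion

For deterministic MDPs, one piecewise rational function determines the turnpike function up to an additive error that depends only on the number of states. This gives a necessary and sufficient condition for boundedness near every point, the list of possible growth laws, and the complexity of deciding boundedness. When the optimal policy is unique, the error is quadratic in the number of states, and this order is best possible.

For arbitrary transition probabilities, Conditions $\mathrm A_\pm$ characterize boundedness at transversal points. These conditions involve infinitely many iterations, and no algorithm for checking them in a general MDP is claimed here. The results for general MDPs also do not cover nontransversal points or the behavior near $1$.
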